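# Gradient Descent for Open Resource Allocation with Bursty Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the weighted gradient descent in an open system of $n$ agents is sensitive to the order in which packets are lost, when all links have the same loss rate. Links are independent two-state Markov chains with correlation $\rho$. Each agent is replaced with probability $\mu$ per update, and costs are drawn from a finite heterogeneous family of strongly convex piecewise quadratic functions. We prove that correlation can make the constraint violation grow exponentially with probability one, however small the step-size $h$. As $h/\mu\to0$, the threshold between this explosion and boundedness in probability is $\rho(1-\mu)=1/(n-1)$, regardless of the connected graph, the loss rate and the costs. For a fixed graph and small $h$, we confine the transition, uniformly in $\mu$, to a window determined by the condition number. Finally, for every $\rho>0$, a single small step-size makes all sufficiently large connected networks of bounded degree explode, at a rate bounded below independently of their size, provided that $h^{3/2}\le\mu\le1/2$.

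*Keywords:* Resource allocation, open multi-agent systems, packet loss, Markov channels, gradient descent, Lyapunov exponents.

## 1. INTRODUCTION

In the weighted gradient descent of (Xiao and Boyd, 2006), neighboring agents trade a resource in proportion to the difference of their marginal costs. The budget is conserved because both ends of a link record the same trade. A packet lost in only one direction breaks this balance. The resulting error can be avoided if both ends know about the loss (Doostmohammadian et al., 2022), and in averaging problems it can be repaired with running sums (Hadjicostis et al., 2016). For the plain averaging algorithm with independent losses, the error is small in large networks (Frasca and Hendrickx, 2013).

The effect of independent losses on resource allocation was studied in (Vizuete et al., 2022), where the mean square violation of the constraint is bounded for a closed system. That work also considers *open* systems, in which agents are replaced (see also Monnoyer de Galland et al., 2022). It gives a lower bound and simulations indicating that the mean square violation then diverges. With independent losses, however, the violation is a martingale, so the budget is still met on average.

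Real channels tend to lose packets in bursts (Gilbert, 1960). Markovian losses have been analyzed for mean square consensus (Xu et al., 2018), and losses combined with additive noise can destroy mean square stability (Wang and Elia, 2012). To our knowledge, the effect of bursts on the budget of an open system has not been considered. One might expect bursts only to increase the variance, since the two directions of each link still have the same law and the average update conserves the budget.

The closest mathematical results come from population dynamics, where temporal correlations affect growth rates (Tuljapurkar, 1982) and migration in a varying environment can create growth (Katriel, 2021). In particular, (Monmarché and Strickler, 2023, Proposition 2) expands the Lyapunov exponent of a given cooperative linear differential equation when its whole Markov environment is accelerated. For a fixed graph and replacement rate, the leading term of our Theorem 2 is a discrete-time counterpart of their first-order coefficient. That expansion does not provide uniformity in the dimension, nor does it cover an environment with a slow component. We need both, because networks may be large and agents may stay long enough for the algorithm to adapt to them.

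In this paper, we show that bursts can turn the fluctuation of the budget into an almost sure exponential explosion. First, for heterogeneous piecewise quadratic costs and $h\beta\Delta\le1/2$, where $\beta$ is the smoothness constant and $\Delta$ bounds the degrees, we reduce the question to the signs of two Lyapunov exponents (Theorem 1). Then, we find the critical correlation when $h$ is small compared with $\mu$ (Theorem 2). Next, we treat all replacement rates on a fixed graph with small $h$ (Theorem 3). Finally, we treat all large graphs of bounded degree with small $h$ and $h^{3/2}\le\mu\le1/2$ (Theorem 4).

## 2. PROBLEM FORMULATION

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the usual alternatives. Inequalities between vectors are entrywise. The graph $G=(V,E)$ is connected and undirected, with $n\ge2$ vertices, degrees $d_i\le\Delta$ and Laplacian $L$. We write $j\sim i$ for neighbors.

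### 2.1 Resource Allocation with Replacements

At time $t$ the agents aim to minimize $f_t(x)=\sum_i f_{t,i}(x_i)$ subject to $\mathbf 1^\top x=b$.

**Assumption 1.** Costs are drawn from a law $\nu$ with finite support $\mathcal C$. Each $\phi\in\mathcal C$ is continuously differentiable, piecewise quadratic, $\alpha$-strongly convex and $\beta$-smooth.

Let $\kappa=\beta/\alpha$. Each $\phi$ has constant second derivatives $a^+(\phi)$ near $+\infty$ and $a^-(\phi)$ near $-\infty$, which we call its curvatures.

**Assumption 2** (heterogeneity). Neither $a^+$ nor $a^-$ is constant on $\mathcal C$, and there is no $y\in\mathbb R$ at which all the derivatives $\phi'(y)$, $\phi\in\mathcal C$, coincide.

For example, $\mathcal C=\{y^2,\,2y^2,\,(y-1)^2\}$ qualifies. The last condition excludes a state $y\mathbf 1$ that is fixed by every update.

Time counts updates. The initial costs are independent with law $\nu$. Between updates $t$ and $t+1$, the agents in a random set $R_t$ receive fresh independent costs with law $\nu$ and keep their states. The sets $R_t$ are i.i.d., with
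$$\mathbb P(i\in R_t)=\mu\in(0,1)\quad\text{for all }i,\qquad \mathbb P(R_t=V)>0 .$$
We set $r=1-\mu$. This covers independent replacements. It also covers the replacement model of (Vizuete et al., 2022) observed at its updates, where $\mu=p_R/(np_U+p_R)$ in the notation of that paper.

### 2.2 Bursty Packet Losses

For $j\sim i$, let $\gamma_t^{ij}=1$ if agent $i$ receives the packet of agent $j$ at time $t$, and $\gamma^{ij}_t=0$ otherwise. The components of $\Gamma_t=(\gamma_t^{ij})$ are independent stationary Markov chains, independent of the costs and replacements, with
$$\mathbb E[\gamma^{ij}_t]=p\in(0,1),\qquad \mathbb E[\gamma^{ij}_{t+1}-p\mid\gamma^{ij}_t]=\rho\,(\gamma^{ij}_t-p),\qquad \rho\in[0,1).$$
Independent losses correspond to $\rho=0$. We set $\sigma^2=p(1-p)$. The algorithm is
$$x_{t+1}=x_t-hL_t\nabla f_t(x_t),\qquad (L_tg)_i=\sum_{j\sim i}\gamma_t^{ij}(g_i-g_j),\tag{1}$$
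with $\mathbf 1^\top x_0=b$. Throughout the paper, Assumptions 1 and 2 hold and
$$0<h\beta\Delta\le 1/2 .$$

Under this condition each update preserves the order of vectors. Without replacements, $x_t$ therefore stays between two fixed points at which all marginal costs are equal. Thus bursts alone cannot cause divergence.

## 3. CONSTRAINT VIOLATION

The constraint violation is $H_t=\mathbf 1^\top x_t-b$. To measure its growth, let $a_t^\pm$ be the vectors of curvatures at time $t$ and define
$$M_t^\pm=I-hL_t\operatorname{diag}(a_t^\pm),\qquad \lambda^\pm=\lim_{t\to\infty}\tfrac1t\log\|M^\pm_{t-1}\cdots M^\pm_0\| .$$
The matrices are nonnegative, with diagonal entries at least $1/2$ and column sums at most $3/2$. For a stationary ergodic sequence of bounded matrices, such a limit exists almost surely and equals the limit of the expectations (Furstenberg and Kesten, 1960). The backward products $M_{-1}\cdots M_{-t}$ consequently have the same exponent.

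**Theorem 1.** *For every initial condition of (1):*

1. *If $\lambda^+>0$ and $\lambda^->0$, then almost surely either all states tend to $+\infty$ and $t^{-1}\log|H_t|\to\lambda^+$, or all states tend to $-\infty$ and $t^{-1}\log|H_t|\to\lambda^-$. Both alternatives have positive probability.*
2. *If $\lambda^+<0$ and $\lambda^-<0$, then $(H_t)$ is bounded in probability.*

In the first case we say that the system *explodes*. The proof uses the following lemma, where the sign is fixed and omitted.

**Lemma 1.** *Almost surely, $t^{-1}\log(M_{t-1}\cdots M_0)_{ij}\to\lambda$ for all $i,j$. Moreover, there is a stationary Markov chain $(u_t,\Gamma_t,a_t)_{t\in\mathbb Z}$, where $u_t$ is a probability vector, such that*
$$u_{t+1}=\frac{M_tu_t}{\mathbf 1^\top M_tu_t},\qquad \lambda=\mathbb E\log \mathbf 1^\top M_0u_0 .\tag{2}$$

*Proof.* Call $n$ consecutive updates without losses a good block. A product of $k$ consecutive matrices containing a good block has all its entries in $[(h\alpha)^n2^{-k},2^k]$. By the Borel–Cantelli lemma, for large $t$ both the first and the last $O(\log t)$ factors of $M_{t-1}\cdots M_0$ contain a good block. All entries of the product are therefore within a factor $t^{O(1)}$ of each other, which proves the first claim.

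The chain in (2) is Feller on a compact space, so it has an invariant law. The bounded averages $t^{-1}\sum_{s<t}\log\mathbf 1^\top M_su_s$ converge to $\lambda$ by the first claim. Taking expectations gives (2). □

*Proof of Theorem 1.* There is a constant $B$ such that, for $x\ge0$, the update (1) differs from $M_t^+x$ by at most $B$ in each entry. The same holds with $M_t^-$ for $x\le0$.

*Part 2.* Let $y_0=\|x_0\|_\infty\mathbf 1$ and $y_{t+1}=M_t^+y_t+B\mathbf 1$. Order preservation gives $x_t\le y_t$. The contribution of $y_0$ to $y_t$ tends to zero. As usual for affine recursions (Brandt, 1986), the rest has the law of a partial sum of the almost surely convergent series $B\sum_{k\ge0}M^+_{-1}\cdots M^+_{-k}\mathbf 1$. Hence $(y_t)$ is bounded in probability. The lower bound on $x_t$ is symmetric.

*Part 1.* Now let $y_t=M^+_{t-1}\cdots M_0^+\mathbf 1$ and $\Sigma_t=B\sum_{s=1}^t1/\min_iy_{s,i}$. By Lemma 1, $\Sigma_\infty<\infty$ almost surely. If $x_0\ge\Lambda\mathbf 1$ and $\Sigma_\infty<\Lambda$, induction gives
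$$(\Lambda-\Sigma_t)\,y_t\le x_t\le(\|x_0\|_\infty+\Sigma_t)\,y_t ,$$
so the first alternative occurs. The environment $(\Gamma_t,f_t)$ has finitely many states. We can thus choose $\Lambda$ so that, from any environment, the set $\{x\ge\Lambda\mathbf 1\}$ leads to the first alternative with probability at least $1/2$, and $\{x\le-\Lambda\mathbf 1\}$ likewise leads to the second.

All transition probabilities of the environment are positive. We show that a suitable sequence of environments, of length bounded independently of $x$, takes any $x$ into one of these two sets.

Assumption 2 gives $\epsilon_0:=\inf_y(\max_\phi\phi'(y)-\min_\phi\phi'(y))>0$. Take an agent $i$ with the smallest state and a neighbor $j$. Give $i$ the cost with the smallest derivative at $x_i$, give $j$ the cost with the largest derivative at $x_i$, and deliver only the packet from $j$ to $i$. Then $x_i$ increases by at least $h\epsilon_0$ and the other states are unchanged. Repeating this raises the minimum by $h\epsilon_0$ every $n$ steps. Symmetrically, the maximum can be lowered. So both sets are accessible from every $x$, in a time that is bounded on bounded sets.

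If $x$ is large, give all agents the same cost, let $g$ be the gradient, and choose $i$ maximizing $|g_i|$. Deliver only the packets directed away from $i$ along a spanning tree. Then $g_i$ is unchanged, and every other gradient moves toward that of its parent by a fraction in $[h\alpha,1/2]$. By induction on the depth, after a number of steps depending only on $n$ and $h\alpha$, all gradients are within $|g_i|/2$ of $g_i$. If $\|x\|_\infty$ exceeds a suitable constant, the resulting state is in one of the two sets.

Hence the conditional probability, given the past, that one of the alternatives occurs is bounded below by a positive constant. By Lévy's zero-one law, this event has probability one. Accessibility of both sets gives the last assertion. □

For $\rho=0$ we have $\mathbb E[\mathbf 1^\top M_{t-1}\cdots M_0\mathbf 1]=n$, so Jensen's inequality gives $\lambda^\pm\le0$. A positive exponent is therefore an effect of the correlation.

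## 4. CRITICAL CORRELATION

From now on we fix a sign and omit it, so each statement applies to both $\lambda^+$ and $\lambda^-$. Let $\bar a$ and $v>0$ be the mean and variance of the corresponding curvature under $\nu$. Unless stated otherwise, the constants in $O(\cdot)$ and the positive constants $c,C$ depend only on $\Delta,p,\rho,\alpha,\beta,\nu$. They do not depend on $n$, $G$, $h$ or the law of $R_t$.

**Theorem 2.** *If $h\le\mu$, then for some $\hat d\in[\min_id_i,\max_id_i]$,*
$$\lambda=h^2\sigma^2v\,\hat d\;\frac{(n-1)\rho r-1}{n(1-\rho r)}+O\!\big(h^2(h/\mu)^{1/3}\big).\tag{3}$$
*In particular, fix $G$ and $\mu$. For all sufficiently small $h$, the system explodes if $\rho(1-\mu)>1/(n-1)$, and $H_t$ is bounded in probability if $\rho(1-\mu)<1/(n-1)$.*

We prepare the proof with estimates valid for every $\mu$. They concern the stationary chain of Lemma 1, and a missing time index means time $0$. Define
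$$A_t=\operatorname{diag}(a_t),\quad \tilde a=a-\bar a\mathbf 1,\quad \tilde A=A-\bar aI,\quad g_t=A_tu_t,\quad \ell_t=L_t^\top\mathbf 1,\quad \delta_t=u_{t+1}-u_t .$$
Let $D=\sum_{\{i,j\}\in E}|g_i-g_j|\le\beta\Delta$ and $\eta=\mathbb E D$. We have $\ell_i=\sum_{j\sim i}(\gamma^{ij}-\gamma^{ji})$, $|\ell^\top g|\le D$ and $\|L_0g\|_1\le2D$. Therefore
$$\delta=-h\,\frac{L_0g-u\,\ell^\top g}{1-h\ell^\top g},\qquad \|\delta\|_1\le6hD,\qquad \|\delta+h(L_0g-u\,\ell^\top g)\|_1=O(h^2D).\tag{4}$$

The next lemma decouples the links from the state by a telescoping argument of the kind used in stochastic approximation (Benveniste et al., 1990). For a set $S$ of directed links, put $\chi_S(\Gamma)=\prod_{e\in S}(\gamma^e-p)$. Write $\mathbf a=(a_t)_{t\in\mathbb Z}$.

**Lemma 2.** *Let $F=\sum_Sc_S(u,\mathbf a)\chi_S(\Gamma)$, with bounded coefficients satisfying $\sum_S|c_S(u,\mathbf a)-c_S(u',\mathbf a)|\le K\|u-u'\|_1$ for all probability vectors $u,u'$. Then*
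$$|\mathbb EF-\mathbb Ec_\emptyset|\le 6Kh\eta/(1-\rho).$$

*Proof.* Let $S\ne\emptyset$. Given $\mathbf a$ and the history up to time $-k$, the conditional mean of $\chi_S(\Gamma_0)$ is $\rho^{k|S|}\chi_S(\Gamma_{-k})$. Hence
$$\mathbb E[\chi_S(\Gamma_0)c_S(u_0,\mathbf a)]=\sum_{k\ge0}\mathbb E\big[\chi_S(\Gamma_0)\big(c_S(u_{-k},\mathbf a)-c_S(u_{-k-1},\mathbf a)\big)\big].$$
The $k$th term has modulus at most $\rho^k\,\mathbb E|c_S(u_{-k},\mathbf a)-c_S(u_{-k-1},\mathbf a)|$. Sum over $S$ and $k$ and use (4). □

Here $c_\emptyset$ is the average of $F$ over independent Bernoulli links. We apply the lemma only to polynomials of degree at most three in $u$ in which the coefficient of each monomial is a sum of $O(1)$ bounded multiples of products of at most two link variables. Since $\|u^{\otimes k}-u'^{\otimes k}\|_1\le k\|u-u'\|_1$, these have $K=O(1)$. For fixed vectors $w,g$, the Bernoulli averages that we need are
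$$L_0\mapsto pL,\quad \ell\mapsto0,\quad (\ell^\top w)(\ell^\top g)\mapsto2\sigma^2w^\top Lg,\quad \ell^\top\operatorname{diag}(w)L_0g\mapsto\sigma^2w^\top Lg .\tag{5}$$
The third is from (Frasca and Hendrickx, 2013), and the fourth follows from $\mathbb E[\ell_i\gamma^{ij}]=\sigma^2$.

Let a vector $w$ and a symmetric matrix $W$ be functions of $\mathbf a$ with entries $O(1)$. Then (4), (5) and Lemma 2 give
$$\mathbb E[w^\top\delta]=-hp\,\mathbb E[w^\top Lg]+O(h^2\eta),\tag{6}$$
$$\mathbb E[u_1^\top Wu_1-u_0^\top Wu_0]=-2hp\,\mathbb E[u^\top WLg]+O(h^2\eta).\tag{7}$$
For deterministic $W$ the left-hand side of (7) vanishes, so
$$\mathbb E[u^\top WLg]=O(h\eta).\tag{8}$$

**Proposition 1.** *Let $\tau=\rho r/(1-\rho r)$, $X=\mathbb E[a^\top Lg]$ and $Y=\mathbb E[g^\top Lg]$. Then*
$$\lambda=h^2\sigma^2\big(\tau X-(1+2\tau)Y\big)+O(h^3\eta),\tag{9}$$
$$rhpX=-\mu\,\mathbb E[\tilde a^\top u]+O(h^2\eta),\qquad 2rhpY=-\mu\,\mathbb E[u^\top\tilde Au]+O(h^2\eta).\tag{10}$$

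*Proof.* Given the state at time $0$, the vector $u_1$ is known, while $\ell_1$ and $\tilde A_1$ are independent with means $\rho\ell_0$ and $r\tilde A_0$. Stationarity thus yields
$$\mathbb E[\ell^\top u]=\rho\,\mathbb E[\ell^\top(u+\delta)],\qquad \mathbb E[\ell^\top\tilde Au]=\rho r\,\mathbb E[\ell^\top\tilde A(u+\delta)].$$
Solving these equations and combining them, we obtain
$$\mathbb E[\ell^\top g]=\tau\,\mathbb E[\ell^\top A\delta]+\Big(\frac{\rho}{1-\rho}-\tau\Big)\bar a\,\mathbb E[\ell^\top\delta].$$
By (4), (5) and Lemma 2,
$$\mathbb E[\ell^\top A\delta]=-h\sigma^2(X-2Y)+O(h^2\eta),$$
$$\mathbb E[\ell^\top\delta]=2h\sigma^2\,\mathbb E[u^\top Lg]+O(h^2\eta)=O(h^2\eta),$$
where the last step is (8) with $W=I$. Similarly, $\mathbb E[(\ell^\top g)^2]=2\sigma^2Y+O(h\eta)$. Substituting into
$$\lambda=\mathbb E\log(1-h\ell^\top g)=-h\,\mathbb E[\ell^\top g]-\tfrac{h^2}2\mathbb E[(\ell^\top g)^2]+O(h^3\eta)$$
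proves (9).

Stationarity also gives $\mu\mathbb E[\tilde a^\top u]=r\mathbb E[\tilde a^\top\delta]$ and $\mu\mathbb E[u^\top\tilde Au]=r\mathbb E[u_1^\top\tilde A_0u_1-u_0^\top\tilde A_0u_0]$. Now (10) follows from (6), (7) and (8). □

We also need an elementary inequality of Nash type.

**Lemma 3.** *Every probability vector $y$ on a connected graph satisfies $\max_i|y_i-1/n|\le2(y^\top Ly)^{1/3}$.*

*Proof.* Suppose $\omega=\max y-\min y>0$. Follow a simple path from a maximizer toward a minimizer until the value has first dropped by at least $\omega/2$, say after $k$ edges. The $k$ preceding vertices have values above $\omega/2$, so $k\le2/\omega$. The Cauchy–Schwarz inequality gives $\omega^2/4\le k\,y^\top Ly$, and hence $\omega^3\le8y^\top Ly$. □

*Proof of Theorem 2.* Given the history up to time $-k$, agents $i$ and $j$ have both been replaced by time $0$, except with probability at most $2r^k$. The conditional mean of a bounded function of $(a_{0,i},a_{0,j})$ therefore differs from its mean by $O(r^k)$. We repeat the telescoping of Lemma 2 with such functions in place of $\chi_S$. It shows that in $X$, $Y$ and $\mathbb E[u^\top Lg]$ we may treat $a$ as independent of $u$, with an error $O(h\sum_kr^k)=O(h/\mu)$.

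Put $\hat d=\mathbb E\sum_id_iu_i$. Up to errors $O(h/\mu)$, we get
$$X=v\hat d,\qquad Y=\bar a^2\,\mathbb E[u^\top Lu]+v\,\mathbb E\sum_id_iu_i^2,\qquad \mathbb E[u^\top Lg]=\bar a\,\mathbb E[u^\top Lu].$$
By (8), $\mathbb E[u^\top Lu]=O(h/\mu)$. Lemma 3 and Jensen's inequality then give $Y=v\hat d/n+O((h/\mu)^{1/3})$. Since
$$\tau-\frac{1+2\tau}n=\frac{(n-1)\rho r-1}{n(1-\rho r)},$$
equation (9) gives (3). The last assertion follows from Theorem 1. □

The graph, the loss rate and the costs affect the size of the leading term in (3), but not its sign. With $101$ agents and small $\mu$, the critical correlation is about $0.01$. As the mean length of a burst is $1/(p(1-\rho))$, this corresponds to bursts only one percent longer than under independent losses.

The two terms of (9) can be interpreted as follows. An agent that misses a packet leaves a larger gap between marginal costs, by an amount proportional to its curvature. In a burst, the same agent is likely to miss the next correction too, so the errors of agents with large curvature weigh more. At positive states these agents tend to be the ones that should release resource, which produces the gain $\tau X$. The loss $(1+2\tau)Y$ is the usual cost of fluctuations in a logarithmic growth rate. In the regime of Theorem 2, its leading term is of order $1/n$, whereas that of the gain is independent of $n$ up to the degree factor.

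## 5. SLOW REPLACEMENTS

When $h\ll\mu$, agents leave before the algorithm has adapted to them. We now show that the explosion also occurs when they stay arbitrarily long. Define
$$\theta=\frac{n\tau}{1+2\tau}=\frac{n\rho r}{1+\rho r},$$
so that the threshold of Theorem 2 is $\theta=1$.

**Theorem 3.** *Fix $G$ and $\epsilon>0$. There are $h_0,c>0$, independent of $\mu$, such that for all $h\le h_0$ and all $\mu\in(0,1)$,*
$$\theta\ge\frac{1+\kappa}2+\epsilon\ \Longrightarrow\ \lambda\ge c\,h\min(h,\mu),$$
$$\theta\le\frac{1+\kappa^{-1}}2-\epsilon\ \Longrightarrow\ \lambda\le-c\,h\min(h,\mu).$$

*Proof.* In this proof, constants may depend on $G$. If $\mu\ge\sqrt h$, the claim follows from (3), whose leading term is $h^2\sigma^2v\hat d(1+2\tau)(\theta-1)/n$. Assume $\mu<\sqrt h$ and put $\mu_h=\min(1,\mu/h)$.

*Step 1: $\eta=O(\mu_h)$.* Let $\omega(g)=1-\min g/\max g$, so that $D\le C\omega(g)$. This quantity is scale invariant and does not increase when a row-stochastic matrix is applied to $g$. Let $T=\lceil K/h\rceil$, with $K$ to be chosen. If there is no replacement before time $T$, then $g_T$ is a multiple of $\Phi_Tg_0$, where
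$$\Phi_t=(I-hA_0L_{t-1})\cdots(I-hA_0L_0)$$
is row-stochastic. With $P=I-hpA_0L$, we have
$$\Phi_T-P^T=-h\sum_{t<T}P^{T-1-t}A_0(L_t-pL)\Phi_t .$$
The outer factors are bounded and change by $O(h)$ per step. Given the state at time $0$, the sum of the first $t$ matrices $L_s-pL$ has expected norm $O(\sqrt t)$. Summation by parts shows that, for fixed $K$, the difference has conditional expected norm $O(\sqrt h)$.

Also, $P^T\to e^{-KpA_0L}$ as $h\to0$. As $K\to\infty$, this matrix tends to $\mathbf 1w^\top$, where $w$ is the probability vector proportional to $A_0^{-1}\mathbf 1$, so $w_i\ge1/(\kappa n)$. There are finitely many possible $A_0$. We can thus choose $K$ and then $h_0$ so that, with conditional probability at least $1/2$, the matrix $\Phi_T$ is within $1/(5\kappa n)$ of $\mathbf 1w^\top$ in the maximum row-sum norm.

On this event, $\Phi_T$ multiplies $\max g-\min g$ by at most $2/(5\kappa n)$ and multiplies $\max g$ by at least $4/(5\kappa n)$. It therefore at least halves $\omega$. By stationarity,
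$$\mathbb E\omega(g)\le\tfrac34\mathbb E\omega(g)+nT\mu,$$
which proves the claim.

*Step 2: comparison of $X$ and $Y$.* Let $z=u-\mathbf 1/n$, $Z_0=\mathbb E\|z\|^2$ and $Z_1=\mathbb E[z^\top Az]$. Taking for $W$ the pseudoinverse of $L$ in (8) gives $\mathbb E[z^\top g]=O(h\eta)$. Since $z^\top g=z^\top Az+a^\top z/n$, $\mathbf 1^\top z=0$ and $\mathbb E\tilde a=0$, it follows that
$$\mathbb E[\tilde a^\top u]=\mathbb E[a^\top z]=-nZ_1+O(h\eta),$$
$$\mathbb E[u^\top\tilde Au]=Z_1-\bar aZ_0+\tfrac2n\mathbb E[a^\top z]=-(Z_1+\bar aZ_0)+O(h\eta).$$
By (10) and Step 1,
$$X=\frac{\mu\,nZ_1}{rhp}+O(\sqrt h\,\mu_h),\qquad Y=\frac{\mu(Z_1+\bar aZ_0)}{2rhp}+O(\sqrt h\,\mu_h).\tag{11}$$

*Step 3: nondegeneracy.* We have $a/n=g-Az$ and $\mathbb E[a^\top La]=v\sum_id_i>0$. Hence
$$c\le Y+Z_1\le C(1+\mu/h)Z_1+O(\sqrt h).$$
For small $h$, this gives $\mu Z_1/h\ge c\mu_h$. Finally, (9) and (11) yield
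$$\lambda=h^2\sigma^2(1+2\tau)\left[\frac{\mu Z_1}{rhp}\Big(\theta-\frac{1+\bar aZ_0/Z_1}{2}\Big)+O(\sqrt h\,\mu_h)\right].$$
The ratio $\bar aZ_0/Z_1$ lies in $[\kappa^{-1},\kappa]$, and $h^2\mu_h=h\min(h,\mu)$. This completes the proof. □

For instance, suppose that $\rho>0$ and $n>(1+\kappa)(1+\rho)/(2\rho)$. Then one small step-size makes the system explode for every sufficiently small $\mu>0$, although the closed system is bounded. The window in Theorem 3 shrinks to the threshold $\theta=1$ as $\kappa\to1$.

## 6. LARGE NETWORKS

The step-size in Theorem 3 depends on the graph. The next result removes this dependence, while still allowing an agent to stay much longer than the local relaxation time $1/h$.

**Theorem 4.** *Let $\rho>0$. There are $n_0,h_0,c>0$, depending only on $\Delta,p,\rho,\alpha,\beta,\nu$, with the following property. For every connected graph with degrees at most $\Delta$ and $n\ge n_0$, every $h\le h_0$ and every $\mu\in[h^{3/2},1/2]$,*
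$$\lambda\ge c\,h\min(h,\mu).$$
*In particular, the system explodes.*

By (10), we must show that the resource sits preferentially at agents with small curvature, uniformly over graphs. Consider a walker $J_t$ that, at time $t$, jumps from its position $i$ to each neighbor with probability $hp\,a_{t,i}$. Given the costs, its law evolves by the matrices $\bar M_t=I-hpLA_t$. This is a version of the trap model of (Bouchaud, 1992) in which the traps are renewed.

**Lemma 4.** *Fix $C_0\ge1$, let $h^{3/2}\le\mu\le C_0h$, and put $\zeta=1-h^{7/4}$. For $h$ small enough and any initial law of $(J_0,a_0)$,*
$$(1-\zeta)\sum_{t\ge0}\zeta^t\,\mathbb E[a_{t,J_t}]\le\bar a-c .$$
*Here $c$ and the bound on $h$ may also depend on $C_0$.*

*Proof. Step 1: stationary curvatures.* Suppose first that $J_0=o$ is fixed and that $a_0$ has its stationary product law. We work in the $L^2$ space of this law, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Bars denote means and tildes denote centered parts.

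Let $\mathcal R$ be the transition operator of $a_t$. In the orthogonal decomposition of (Efron and Stein, 1981), it multiplies the component indexed by $U\subseteq V$ by $\mathbb P(R_t\cap U=\emptyset)$. Thus $\mathcal R$ is self-adjoint, has spectrum in $[0,r]$ on centered functions, and satisfies $\mathcal R\tilde a_i=r\tilde a_i$. On centered functions, define
$$\mathcal B=\zeta\mathcal R(I-\zeta\mathcal R)^{-1},\qquad \|\psi\|_{\mathcal B}^2=\langle\psi,\mathcal B\psi\rangle .$$
Then $0\preceq\mathcal B\preceq\mu^{-1}I$, and $\tilde a_i$ is an eigenvector of $\mathcal B$ with eigenvalue $\zeta r/(1-\zeta r)\ge c/h$.

Let $m_i$ be the density of $(1-\zeta)\sum_t\zeta^t\mathbb P(J_t=i,a_t\in\cdot)$, and let $q_i=a_im_i$. We have $\sum_i\bar m_i=1$, and our aim is to bound $\sum_i\bar q_i$. The forward equation is
$$m_i=(1-\zeta)1_{\{i=o\}}+\zeta\mathcal R\big(m_i-hp(Lq)_i\big).$$
Its mean and its centered part give
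$$-hp(L\bar q)_i\le\frac{1-\zeta}\zeta\,\bar m_i,\qquad \tilde m_i=-hp\,\mathcal B(L\tilde q)_i .\tag{12}$$
By connectivity, $\bar q_i>0$. Since $\bar m_i\le\bar q_i/\alpha$, the first relation implies, for small $h$,
$$\bar q_j\le(\Delta+1)\,\bar q_i\qquad\text{whenever }j\sim i.\tag{13}$$

Put $\psi_i=q_i/\bar q_i$ and $Q=\sum_i\bar q_i\langle\psi_i,\psi_i/a_i\rangle$. Pair the second relation in (12) with $\tilde\psi_i$ and sum over $i$. The left-hand side is $Q-1$. Expanding the cross terms on the right by polarization gives
$$Q-1=-\frac{hp}2\sum_i(L\bar q)_i\|\tilde\psi_i\|_{\mathcal B}^2-\frac{hp}2\sum_{\{i,j\}\in E}(\bar q_i+\bar q_j)\|\psi_i-\psi_j\|^2_{\mathcal B}.\tag{14}$$
By (12), the first term on the right is at most
$$\frac{1-\zeta}{2\zeta\mu}\sum_i\bar m_i\|\psi_i\|^2\le\frac{\kappa(1-\zeta)}{2\zeta\mu}\,Q=O(h^{1/4})\,Q .$$

Next, let $e_i=\psi_i-a_i/\bar a$. Since $\psi_i$ has mean one,
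$$\langle\psi_i,\psi_i/a_i\rangle=1/\bar a+\langle e_i,e_i/a_i\rangle\ge1/\bar a+\|e_i\|^2/\beta .$$
For an edge $\{i,j\}$, we have $\langle\psi_i-\psi_j,\tilde a_i\rangle=v/\bar a+\langle e_i-e_j,\tilde a_i\rangle$. So either $\|e_i\|+\|e_j\|\ge\sqrt v/(2\bar a)$, or this inner product is at least $v/(2\bar a)$. In the latter case, the eigenvalue bound for $\tilde a_i$ gives $h\|\psi_i-\psi_j\|^2_{\mathcal B}\ge c$. In both cases,
$$\|e_i\|^2+\|e_j\|^2+h\|\psi_i-\psi_j\|_{\mathcal B}^2\ge c .$$
Multiply by $\bar q_i+\bar q_j$, sum over the edges, and use (13) and $1\le d_i\le\Delta$. Then (14) gives
$$\big(1-O(h^{1/4})\big)\,(1/\bar a+c)\sum_i\bar q_i\le1 .$$
This proves the lemma in the stationary case.

*Step 2: arbitrary initial curvatures.* It suffices to consider a deterministic initial state $(o,a_0)$. Let $(\xi_k)$ be a walk from $o$ with transition matrix $I-L/\Delta$, and let $U_t$ be uniform variables on $[0,1]$. Take these independent of each other and of the costs and replacements. We can realize $J_t=\xi_{N_t}$, where $N_0=0$ and $N_t$ increases by one when $U_t\le hp\Delta\,a_{t,\xi_{N_t}}$. Let $T$ be independent with $\mathbb P(T>t)=\zeta^t$. The quantity to be bounded is $\mathbb EN_T/(hp\Delta\,\mathbb ET)$.

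Let $a'_t$ start from an independent stationary sample and undergo the same replacements as $a_t$. Put $T_0=\lceil h^{-13/8}\rceil$. Define $N'_t$ with the same $\xi$ and $U$, using the curvature $\beta$ for $t<T_0$ and $a'_{t,\xi_{N'_t}}$ afterwards. The position at time $T_0$ is independent of $a'$, so Step 1 gives
$$\mathbb EN'_{T_0+T}\le hp\Delta\big(\beta T_0+(\bar a-c)\,\mathbb ET\big).$$

Suppose that all vertices visited by this second walker during $[T_0,T_0+T)$ were replaced before $T_0$. Whenever $N_t=N'_t$ and $t<T_0+T$, the threshold for $N'$ is then at least that for $N$. Since both counters move by at most one, $N_t\le N_t'$ up to time $T_0+T$.

The second walker is independent of $(R_t)_{t<T_0}$, because $a'_{T_0}$ has the product law conditionally on these sets. Hence, given $T$, the supposition fails with probability at most $Tr^{T_0}$. Using $N_T\le T$, we obtain
$$\mathbb EN_T\le\mathbb EN'_{T_0+T}+\mathbb E[T^2]\,r^{T_0}.$$
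Finally, $\mathbb ET=h^{-7/4}$, $T_0/\mathbb ET=O(h^{1/8})$ and $r^{T_0}\le\exp(-h^{-1/8})$. Dividing by $hp\Delta\,\mathbb ET$ completes the proof. □

*Proof of Theorem 4.* Since $\mu\le1/2$, we have $\tau\ge\rho/2$. For large $n$, the leading term in (3) is therefore at least $ch^2$. This proves the claim for $\mu\ge C_0h$, with $C_0$ a large constant.

Assume $h^{3/2}\le\mu\le C_0h$. From (9), (10) and $\eta=O(1)$,
$$\lambda=\frac{h\mu\sigma^2}{rp}\Big(-\tau\,\mathbb E[\tilde a^\top u]+\frac{1+2\tau}2\,\mathbb E[u^\top\tilde Au]+O(\sqrt h)\Big).\tag{15}$$

For the first term, start the walker from the law $\mathbb P(J_0=i,a_0\in\cdot)=\mathbb E[u_{0,i};\,a_0\in\cdot]$. Then $\mathbb E[a_{t,J_t}]=\mathbb E[a_t^\top\bar M_{t-1}\cdots\bar M_0u_0]$. Moreover,
$$a_t^\top u_t-a_t^\top\bar M_{t-1}\cdots\bar M_0u_0=\sum_{s<t}w_s^\top(\delta_s+hpLg_s),\qquad w_s^\top=a_t^\top\bar M_{t-1}\cdots\bar M_{s+1}.$$
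The matrices $\bar M_s$ are column-stochastic, so $w_s$ is a function of $\mathbf a$ with $\|w_s\|_\infty\le\beta$. By (6) and stationarity, $\mathbb E[a^\top u]=\mathbb E[a_{t,J_t}]+O(h^2t)$. Averaging with the weights $(1-\zeta)\zeta^t$ and applying Lemma 4, we obtain
$$\mathbb E[\tilde a^\top u]\le-c+O(h^{1/4}).\tag{16}$$

For the second term, take $\epsilon=h^{3/4}$ and $W=\epsilon(L+\epsilon I)^{-1}$. This matrix is symmetric and stochastic, and $WL=\epsilon(I-W)$. The probability vector $y=Wu$ satisfies $y^\top Ly=\epsilon\,y^\top(u-y)\le\epsilon$. Lemma 3 then gives $\|y\|_\infty\le1/n+2\epsilon^{1/3}$. By (8),
$$\alpha\,\mathbb E\|u\|^2\le\mathbb E[u^\top g]=\mathbb E[y^\top g]+O(h/\epsilon)\le\beta/n+O(h^{1/4}).\tag{17}$$

Since $|u^\top\tilde Au|\le\beta\|u\|^2$, estimates (16) and (17) show that the parenthesis in (15) is at least $c\rho/2-C/n-Ch^{1/4}$. This is bounded away from zero for $n\ge n_0$ and $h\le h_0$. Theorem 1 gives the explosion. □

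Enlarging the network protects the average in consensus with independent losses (Frasca and Hendrickx, 2013). In the setting of Theorem 4 it offers no such protection, since the relative growth rate of the violation stays bounded away from zero.

## 7. CONCLUSION

We showed that the loss rate alone does not determine the behavior of an open resource allocation system. With heterogeneous piecewise quadratic costs and small steps, symmetric bursts can make the violation grow exponentially almost surely. The critical correlation is $1/((n-1)(1-\mu))$ in the limit $h/\mu\to0$. The explosion persists under arbitrarily rare replacements on a fixed graph when $\theta$ exceeds the window of Theorem 3. For any $\rho>0$, it also occurs on all large networks of bounded degree when $h^{3/2}\le\mu\le1/2$.

If $p$ and $\rho$ are known, the systematic drift can be removed by multiplying each received term in (1) by $p/\mathbb P(\gamma_t^{ij}=1\mid\gamma_{t-1}^{ij})$. This makes $H_t$ a martingale again, although it does not remove its fluctuations.

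We have not located the exact threshold inside the window of Theorem 3, and we do not know whether Theorem 4 holds without a lower bound on $\mu$. It would also be useful to determine the sign of the exponents for step-sizes that are not small, and for losses that are correlated across links.
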